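# Tilt-and-Noise Entropy Bounds for Mean-field Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Wasserstein variational equation of Park, Kim and Alaa (2024, Theorem 3.1), which controls the $N$-particle relative entropy of a mean-field diffusion model. The proof tilts the target by a bounded function, noises both laws, and applies Itô's formula to the logarithm of their ratio. Its only other ingredient is the Donsker–Varadhan formula. It uses no calculus on Wasserstein space, time reversal, change of path measure or regularity of the model density. The resulting bound is stronger than the original: the Hessian term disappears, the remaining constant is optimal, and no Lipschitz, convexity or moment assumption is needed.

## 1. Introduction

Score-based generative models (**SGMs**) produce samples by undoing a Gaussian noising process (Song et al., 2021b). Their training is justified by inequalities that bound a relative entropy by a score error (Song et al., 2021a). For data with many elements, such as point clouds, one also wants to know how these inequalities depend on the number $N$ of elements.

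Park et al. (2024) study this question with *mean-field chaos diffusion models* (**MF-CDMs**). Their central result bounds the growth of the entropy per particle by a Sobolev norm of a score difference, and their training objective is derived from it. They approach it through an Itô formula for flows of measures, followed by Hölder and moment estimates. Two standard alternatives exist. One reverses the noising process and applies Girsanov's theorem. The other differentiates the entropy along a Fokker–Planck equation. Each requires knowledge of an object that is not explicit: the reversed path measure in the first case, and the model density in the second.

This paper works only with explicit Gaussian convolutions. It adapts the verification argument of stochastic control, whose history is recalled in Section 5, and makes two contributions.

- **Proof by Tilting and Noising.** We prove the variational equation by subtracting two instances of one Itô identity and discarding a square. The argument covers every score network and every data law.
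- **Sharp Form of the Bound.** We remove the Hessian term, find the best constant, and pass to the mean-field limit with no cardinality error. An example shows which hypothesis of the original statement cannot be dropped.

## 2. Mean-field Diffusion Models

### 2.1. Variance-preserving Noising

A configuration of $N$ particles in $\mathbb R^d$ is a point of $\mathbb R^n$, where $n=Nd$. Time runs in the denoising direction, from noise at $0$ to data at $T$. Fix a continuous schedule $\beta:[0,T]\to(0,\infty)$ and put
$$\bar\beta=\max_r\beta_r,\qquad a_{r,t}=\exp\Big(-\frac12\int_r^t\beta_u\,du\Big).$$
Noising a finite measure $\lambda$ from time $t$ back to time $r<t$ produces the density
$$(K_{r,t}\lambda)(x)=\int\mathcal N\big(x;\,a_{r,t}\,y,\,(1-a_{r,t}^2)I_n\big)\,\lambda(dy).\tag{1}$$
The operator $K_{r,t}$ preserves mass and order. Adding Gaussian variances shows that $K_{r,t}K_{t,T}=K_{r,T}$.

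Let $\pi$ be any probability measure on $\mathbb R^n$, and define the **reference laws**
$$p_r=K_{r,T}\pi\quad(r<T),\qquad p_T=\pi .$$
For $\pi=\zeta_0^{\otimes N}$ these are the laws $\zeta_{T-r}^{\otimes N}$ of Park et al. Taking for $\pi$ the Dirac mass at one point cloud gives their products of Gaussians. For $r<T$, the density $p_r$ is positive, bounded and continuous.

### 2.2. Denoising Particle Systems

**Definition 2.1** (Denoising System). *Let $B$ be an $n$-dimensional Brownian motion on a filtered probability space. Let $S$ be progressively measurable, with $\int_0^t|S_r|\,dr<\infty$ a.s. for each $t<T$. A denoising system is a continuous adapted process $(X_r)_{0\le r\le T}$ satisfying*
$$dX_r=\beta_r\big(\tfrac12X_r+S_r\big)\,dr+\sqrt{\beta_r}\,dB_r,\qquad 0\le r<T.\tag{2}$$
*We write $\nu_r$ for the law of $X_r$, and $\varrho_r$ for its density when one is needed. The **score error** is*
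$$e_r=S_r-\nabla\log p_r(X_r).$$

Equation (2) is the mean-field VP-SDE written in increasing time, with the signs used in the proof of Theorem 3.1 of Park et al. The process $S$ may be any score network $\mathbf s_\theta(r,X_r,\nu_r)$, with any interaction between particles. The initial law is arbitrary.

### 2.3. Particle Entropy and the Target Inequality

The **$N$-particle relative entropy** is $\mathcal H_r^N=\frac1N\mathrm{KL}(\nu_r\,|\,p_r)\in[0,\infty]$. Theorem 3.1 of Park et al. asserts that, for $0\le s<t\le T$,
$$\mathbf{(P0)}\qquad \mathcal H_t^N\le\mathcal H_s^N+\mathrm C_0\int_s^t\mathbb E|\mathcal G_r(X_r)|^2\,dr+\mathrm C_1\int_s^t\mathbb E\|\nabla\mathcal G_r(X_r)\|_F^2\,dr .$$
Here $\mathrm C_0\lesssim\sqrt d+\mathcal M^2$ and $\mathrm C_1\lesssim T$, where $\mathcal M$ is their second-moment constant for the data. Their statement allows implicit multiplicative constants, which in their proof depend on the schedule. The field $\mathcal G_r$ is the Wasserstein gradient $\nabla_{\mathcal P_2}\mathcal H_r^N$, which they compute as
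$$\mathcal G_r=\nabla\log\varrho_r-\nabla\log p_r.\tag{3}$$

**Three Regimes.** The inequality appears in that paper in three settings, and we prove it in all of them.

- **(R1) Exact score.** Here $S_r=\nabla\log p_r(X_r)$, and $\mathcal G$ is given by (3). This is the system of their Definition 2.1.
- **(R2) Network under their hypothesis (H4).** Here $S_r=\mathbf s_\theta(r,X_r,\nu_r)=\nabla\log\varrho_r(X_r)$ a.s., and $\mathcal G$ is given by (3).
- **(R3) Arbitrary network.** Here $S_r=\mathbf s_\theta(r,X_r,\nu_r)$ and $\mathcal G_r=\mathbf s_\theta-\nabla\log p_r$. This form of $\mathcal G$ is used in their proof and in their training loss. It agrees with (3) under (H4).

The entropy depends on the unknown law $\nu_r$, which leads to the question that guides the proof.

> **Q1.** *Can one prove* **(P0)** *while differentiating nothing but Gaussian convolutions?*

Table 1 compares the available routes.

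| Route | Calculus on $\mathcal P_2$ | Time reversal | Change of path measure | Regularity of $\varrho_r$ | Duality formula |
|---|:-:|:-:|:-:|:-:|:-:|
| Park et al. | ✓ | ✗ | ✗ | ✓ | ✗ |
| Girsanov | ✗ | ✓ | ✓ | ✗ | ✗ |
| Fokker–Planck | ✗ | ✗ | ✗ | ✓ | ✗ |
| This paper | ✗ | ✗ | ✗ | ✗ | ✓ |

**Table 1. Tools Used by Each Route.** A check means that the tool is used.

## 3. Bounding Particle Entropy with Tilted Targets

### 3.1. Tilting and Noising

By duality, it suffices to control $\mathbb Ef(X_t)$ for bounded continuous $f$. We tilt the reference law at time $t$ by $e^f$, noise the result, and compare it with the untilted reference:
$$q_t=e^fp_t,\qquad q_r=K_{r,t}q_t\quad(r<t),\qquad u_r=\log\frac{q_r}{p_r}.\tag{4}$$
Since noising preserves order, $u$ is bounded. Since it preserves mass, $\int e^{u_r}p_r$ does not depend on $r$. Finally, the drift of $u_r(X_r)$ is
$$\frac{\beta_r}2\Big(|e_r|^2-|S_r-\nabla\log q_r(X_r)|^2\Big),$$
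which is at most $\beta_r|e_r|^2/2$ whatever $f$ is. These three facts make up the proof, which is written out in Section A.3.

### 3.2. Variational Equations

**Theorem 3.1** (Variational Equation). *For every data law $\pi$, every denoising system and all $0\le s<t\le T$,*
$$\mathcal H_t^N\le\mathcal H_s^N+\frac1{2N}\int_s^t\beta_r\,\mathbb E|e_r|^2\,dr.\tag{5}$$
*In particular,* **(P0)** *holds in each of* (R1), (R2) *and* (R3), *with*
$$\mathrm C_0=\frac{\bar\beta}{2N},\qquad \mathrm C_1=0.$$

These constants lie in the required range, because $\mathrm C_0\le\frac{\bar\beta}2(\sqrt d+\mathcal M^2)$. None of the hypotheses (H1)–(H3), (H5) and (H6) of Park et al. is used.

We next recover their Sobolev bound. Write $\|\mathcal G_r\|_W^2=\mathbb E\big[|\mathcal G_r(X_r)|^2+\|\nabla\mathcal G_r(X_r)\|_F^2\big]$.

**Corollary 3.2** (Sobolev Bound). *In each of the three regimes, if $N\ge\bar\beta^2d/(4\mathcal M^2)$, then*
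$$\mathcal H_T^N\le\mathcal H_0^N+\frac{\mathcal M}{\sqrt{Nd}}\int_0^T\|\mathcal G_r\|_W^2\,dr .$$

Their Corollary 3.2 is the case $\mathcal H_0^N=0$, which they assume together with $N\gg d$.

**Passage to the Mean-field Limit.** The same duality formula transfers (5) to a single particle. Write $X_T^{i,N}$ for the final position of the $i$-th particle.

**Proposition 3.3** (Infinite Cardinality). *For each $N$, take a denoising system with $\pi=\zeta_0^{\otimes N}$. Suppose that $\frac1N\sum_i\mathrm{Law}(X_T^{i,N})$ converges weakly to a probability measure $\mu_T$. Then*
$$\mathrm{KL}(\mu_T\,|\,\zeta_0)\le\liminf_{N\to\infty}\Big[\mathcal H_0^N+\frac1{2N}\int_0^T\beta_r\,\mathbb E|e_r|^2\,dr\Big].$$

Propagation of chaos implies the convergence assumed here. Unlike Proposition 3.4 of Park et al., this bound has no cardinality error term.

## 4. Sharpness Analysis

Two Gaussian examples mark the limits of Theorem 3.1. In both, $X_0\sim\mathcal N(0,I_n)$, $v\in\mathbb R^d$ is nonzero, and $\mathbf v=(v,\dots,v)\in\mathbb R^n$.

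**Proposition 4.1** (Equality). *Let $\pi=\mathcal N(\mathbf v,I_n)$ and $S_r=-X_r$. This system is in regime* (R2), *it has $\nabla\mathcal G_r=0$, and* (5) *is an equality for all $s<t$. Moreover, $\mathcal H_T^N=|v|^2/2$ for every $N$.*

**Optimal Constant.** Shrinking $[s,t]$ to a maximum point of $\beta$ shows that no $\mathrm C_0<\bar\beta/(2N)$ works in **(P0)**, whatever the value of $\mathrm C_1$. The example also shows that the factor $1/N$ is a normalization. The right-hand side of Proposition 3.3 is small only if the score error per particle is small, so the convergence to zero displayed in Proposition 3.4 of Park et al. needs such a condition.

**Proposition 4.2** (Role of the Regimes). *Let $\pi=\mathcal N(0,I_n)$ and $S_r=-X_r+\mathbf v$, and define $\mathcal G$ by* (3). *For any finite $\mathrm C_0$ and $\mathrm C_1$, inequality* **(P0)** *fails for $s=0$ and all sufficiently small $t>0$.*

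**Necessity of a Link to the Drift.** With definition (3), **(P0)** is therefore false for general networks, even affine ones. One must either tie the drift to a score, as in (R1) and (R2), or measure the error of the network itself, as in (R3).

## 5. Related Works

**Entropy Bounds for Diffusions.** Inequality (5) is of a classical type, and we do not claim it as new. Song et al. (2021a) derive its counterpart with the two laws interchanged, using time reversal (Haussmann and Pardoux, 1986) and Girsanov's theorem. Chen et al. (2023) carry out that route without Novikov's condition. Lehec (2013, Proposition 1) gives the Girsanov argument in our order of the two laws, for a Wiener reference. Bogachev et al. (2016) and Khelifa et al. (2026) work with Fokker–Planck equations. The Wasserstein route of Park et al. has been taken up by Li et al. (2026) for multi-agent planning.

**Control-theoretic Arguments.** Applying Itô's formula to the logarithm of a positive solution and completing a square is the verification argument for Fleming's logarithmic transformation (Fleming and Soner, 2006). It gives one half of the formulas of Boué and Dupuis (1998) and Borell (2000), whose duality with entropy bounds is explained by Lehec (2013).

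The closest work on SGMs is that of Berner et al. (2024). They obtain likelihood bounds from the Hamilton–Jacobi–Bellman equation for a log-density, and Lemma A.2 below is a form of that computation. Qian et al. (2023) estimate the entropy between two diffusions through the backward equation of the reference semigroup, whose regularity they assume. The ratio in (4) is a Doob $h$-function, of the kind that also appears in reward fine-tuning (Uehara et al., 2024).

Our contribution is to prove **(P0)** with this particular test function. It is bounded and is built from two forward noisings, so the reversed dynamics never have to be constructed.

## 6. Conclusion

The variational equation behind MF-CDMs follows from one Itô identity and the dual formula for entropy. The proof gives the best constant and shows that the Jacobian part of the Sobolev loss is not needed to control the entropy. We have not addressed the subdivision scheme or the concentration statements in Section 4 of Park et al. It would be interesting to know whether tilted targets can also be carried through their particle branching steps.

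## Impact Statement

This work is theoretical and introduces no new model or dataset.

## References

- Berner, J., Richter, L. and Ullrich, K. An optimal control perspective on diffusion-based generative modeling. *TMLR*, 2024.
- Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* 271, 2016.
- Borell, C. Diffusion equations and geometric inequalities. *Potential Anal.* 12, 2000.
- Boué, M. and Dupuis, P. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. R. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. *ICLR*, 2023.
- Dupuis, P. and Ellis, R. S. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
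- Fleming, W. H. and Soner, H. M. *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.
- Haussmann, U. G. and Pardoux, E. Time reversal of diffusions. *Ann. Probab.* 14, 1986.
- Khelifa, N. B., Turner, R. E. and Venkataramanan, R. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.
- Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- Li, W., Wang, X. and Jin, B. Mean-Field Diffuser: scaling offline MARL to thousands of agents. arXiv:2605.30190, 2026.
- Park, S., Kim, D. and Alaa, A. M. Mean-field chaos diffusion models. *ICML*, 2024. arXiv:2406.05396.
- Qian, Z., Ren, P. and Wang, F.-Y. Entropy estimate for degenerate SDEs with applications to nonlinear kinetic Fokker–Planck equations. arXiv:2308.16373, 2023.
- Song, Y., Durkan, C., Murray, I. and Ermon, S. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021a.
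- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021b.
- Uehara, M. et al. Fine-tuning of continuous-time diffusion models as entropy-regularized control. arXiv:2402.15194, 2024.

## A. Appendix

### A.1. Notations

- $|\cdot|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms.
- $C_b$ is the space of bounded continuous real functions.
- $\nabla$ and $\Delta$ act on the space variable.
- An absolutely continuous measure is identified with its density.

### A.2. Assumptions and Lemmas

The only assumptions are those of Section 2.1 and Definition 2.1. Besides Itô's formula, we quote one result.

**Lemma A.1** (Donsker–Varadhan; Dupuis and Ellis, 1997, Lemma 1.4.3). *For Borel probability measures $\nu$ and $p$ on a Euclidean space,*
$$\mathrm{KL}(\nu\,|\,p)=\sup_{f\in C_b}\Big\{\int f\,d\nu-\log\int e^f\,dp\Big\}.$$

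**Lemma A.2** (Noised Log-densities). *Let $\lambda$ be a nonzero finite measure, let $0<t\le T$, and put $\ell_r=\log K_{r,t}\lambda$. Then $\ell$ is $C^{1,2}$ on $[0,t)\times\mathbb R^n$, and for $r<t$,*
$$d\,\ell_r(X_r)=\frac{\beta_r}2\Big(|S_r|^2-|S_r-\nabla\ell_r(X_r)|^2-n\Big)dr+\sqrt{\beta_r}\,\nabla\ell_r(X_r)\cdot dB_r .$$

*Proof.* Let $k$ be the Gaussian kernel in (1), and write $a=a_{r,t}$, $\sigma^2=1-a^2$ and $w=x-ay$. Since $\partial_ra=\beta_ra/2$, direct differentiation gives
$$\partial_rk=\frac{\beta_r}2\Big(\frac{na^2+a\,w\cdot y}{\sigma^2}-\frac{a^2|w|^2}{\sigma^4}\Big)k=-\frac{\beta_r}2\big(\Delta k+x\cdot\nabla k+nk\big).$$
The kernel and these derivatives are bounded uniformly in $y$ when $(r,x)$ stays in a compact subset of $[0,t)\times\mathbb R^n$. We may therefore differentiate under the integral in (1). Thus $e^{\ell}$ is a positive $C^{1,2}$ solution of the same equation, and dividing by it gives
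$$\partial_r\ell+\frac{\beta_r}2\big(\Delta\ell+x\cdot\nabla\ell\big)=-\frac{\beta_r}2\big(|\nabla\ell|^2+n\big).$$
By Itô's formula and (2), the drift of $\ell_r(X_r)$ is the left-hand side plus $\beta_rS_r\cdot\nabla\ell$. It therefore equals $\frac{\beta_r}2\big(2S_r\cdot\nabla\ell-|\nabla\ell|^2-n\big)$, which is the stated expression. ∎

### A.3. Proof of the Variational Equation

**Theorem 3.1** (Restated). *For $0\le s<t\le T$,*
$$\mathrm{KL}(\nu_t\,|\,p_t)\le\mathrm{KL}(\nu_s\,|\,p_s)+L,\qquad L:=\frac12\int_s^t\beta_r\,\mathbb E|e_r|^2\,dr .$$
*Hence* **(P0)** *holds in* (R1)–(R3) *with $\mathrm C_0=\bar\beta/(2N)$ and $\mathrm C_1=0$.*

*Proof.* We may assume that the right-hand side is finite. Suppose first that $t<T$. Fix $f\in C_b$ and define $q$ and $u$ by (4).

**Step I. The test function.** We have $p_r=K_{r,t}p_t$, and $K_{r,t}$ preserves order and mass. Hence
$$|u_r|\le\sup|f|,\qquad u_t=f,\qquad\int e^{u_s}p_s=\int e^fp_t.\tag{6}$$
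The function $u$ is also jointly continuous up to $r=t$. To see this, let $g$ be $p_t$ or $q_t$, let $a=a_{r,t}$, and let $Z$ be a standard Gaussian vector. A change of variables in (1) gives
$$K_{r,t}g(x)=a^{-n}\,\mathbb E\,g\big((x-\sqrt{1-a^2}\,Z)/a\big).$$
Since $g$ is positive, bounded and continuous, the claim follows by dominated convergence.

**Step II. Discarding a square.** Apply Lemma A.2 to $q$ and to $p$, and subtract:
$$du_r(X_r)=\frac{\beta_r}2\Big(|e_r|^2-|S_r-\nabla\log q_r(X_r)|^2\Big)dr+\sqrt{\beta_r}\,\nabla u_r(X_r)\cdot dB_r .$$
Choose $t_j\in(s,t)$ increasing to $t$, and set $\tau_j=\min\big(t_j,\inf\{r\ge s:|X_r|\ge j\}\big)$. The gradient $\nabla u_r(X_r)$ is uniformly bounded for $s\le r<\tau_j$, so the stopped stochastic integral has mean zero. Dropping the negative square yields
$$\mathbb E\,u_{\tau_j}(X_{\tau_j})\le\mathbb E\,u_s(X_s)+L .$$
The paths of $X$ are continuous, so $\tau_j\to t$ a.s. By Step I and bounded convergence,
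$$\mathbb Ef(X_t)\le\mathbb E\,u_s(X_s)+L.\tag{7}$$

**Step III. Duality.** Combine (6) and (7), then apply Lemma A.1 to $u_s\in C_b$:
$$\mathbb Ef(X_t)-\log\int e^f\,dp_t\;\le\;\mathbb E\,u_s(X_s)-\log\int e^{u_s}\,dp_s+L\;\le\;\mathrm{KL}(\nu_s\,|\,p_s)+L.\tag{8}$$
As $t\uparrow T$, we have $X_t\to X_T$ a.s. and $p_t\to\pi$ weakly. The inequality between the two ends of (8) therefore holds at $t=T$ as well. Taking the supremum over $f$ and using Lemma A.1 proves the first assertion, and dividing by $N$ gives (5).

Finally, $e_r=0$ in (R1), while $e_r=\mathcal G_r(X_r)$ in (R2) and (R3). In every case (5) implies **(P0)** with the stated constants. ∎

*Proof of Corollary 3.2.* Take $s=0$ and $t=T$ in Theorem 3.1, and use $\mathbb E|\mathcal G_r(X_r)|^2\le\|\mathcal G_r\|_W^2$. The condition on $N$ is equivalent to $\bar\beta/(2N)\le\mathcal M/\sqrt{Nd}$. ∎

### A.4. Proof of the Mean-field Bound

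*Proof of Proposition 3.3.* Given $\phi\in C_b(\mathbb R^d)$, apply Lemma A.1 with $f(x)=\sum_i\phi(x_i)$ and divide by $N$:
$$\frac1N\sum_{i=1}^N\mathbb E\,\phi(X_T^{i,N})-\log\int e^\phi\,d\zeta_0\le\mathcal H_T^N .$$
Letting $N\to\infty$ and then taking the supremum over $\phi$ gives $\mathrm{KL}(\mu_T\,|\,\zeta_0)\le\liminf_N\mathcal H_T^N$. Now apply (5). ∎

### A.5. Proofs for the Gaussian Examples

Let $U$ solve $dU_r=-\frac12\beta_rU_r\,dr+\sqrt{\beta_r}\,dB_r$ with $U_0=X_0$. Then $U_r\sim\mathcal N(0,I_n)$ for all $r$.

*Proof of Proposition 4.1.* Here $X=U$, so $\nabla\log\varrho_r(x)=-x$ and (R2) holds. Since $p_r=\mathcal N(a_{r,T}\mathbf v,I_n)$, we have
$$e_r=\mathcal G_r=-a_{r,T}\mathbf v,\qquad\mathcal H_r^N=\tfrac12a_{r,T}^2|v|^2 .$$
The identity $\partial_ra_{r,T}^2=\beta_ra_{r,T}^2$ gives $\partial_r\mathcal H_r^N=\beta_r|e_r|^2/(2N)$, which is equality in (5). The remaining claims follow from the displayed formulas. ∎

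*Proof of Proposition 4.2.* Here $p_r=\mathcal N(0,I_n)$ and $X_r=U_r+c_r\mathbf v$, where $c_r=2(1-a_{0,r})$ increases strictly from $0$. Thus $\mathcal H_r^N=\frac12c_r^2|v|^2$. The field (3) equals $c_r\mathbf v$, so its Jacobian vanishes. With $s=0$, **(P0)** would give
$$\tfrac12c_t^2|v|^2\le\mathrm C_0N|v|^2\int_0^tc_r^2\,dr\le\mathrm C_0N\,t\,c_t^2|v|^2 ,$$
which is false whenever $t>0$ and $2\mathrm C_0Nt<1$. ∎

### A.6. Comparison of Proofs

- **Wasserstein Route.** Park et al. apply a chain rule on $\mathcal P_2$ to the entropy, which presupposes two derivatives of $\log\varrho_r$. They then estimate the first- and second-order terms separately. Their Hölder step produces $(\mathbb E|\mathcal G_r|^2)^{1/2}$, whereas **(P0)** needs $\mathbb E|\mathcal G_r|^2$. Proposition 4.2 shows that this passage must use information about the drift. In Step II the squared norm arises directly, and the Laplacian is absorbed by the noising equation.

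- **Girsanov Route.** One must show that the exact denoising equation is well posed and has marginals $p_r$. One then truncates the drift to justify the change of measure, removes the truncation on path space, and applies the chain rule and the data-processing inequality. Our proof uses none of these steps, and its limits concern only bounded random variables.

- **Fokker–Planck Route.** The formal computation is short, but differentiating the entropy and integrating by parts must be justified for the unknown density. Khelifa et al. (2026), for example, impose four groups of regularity assumptions. In our proof, $\nu_r$ enters only through expectations, and every function that is differentiated is built from the Gaussian convolutions (1).
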